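# Counting the Compliant Executions of Acyclic Structured Business Processes: A Dichotomy for Every Fixed Finite-State Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full and partial compliance ask whether all, or some, executions of a process model obey a rule. We ask how many do. For every fixed rule given by a finite automaton, possibly with algebraic weights, we determine the complexity of computing this number exactly on acyclic structured process models. The problem takes polynomial time if the rule is a linear combination of products of letters and Kleene stars of Lie polynomials. Otherwise it is #**P**-hard under Turing reductions. The criterion is decidable.

A single conditional obligation over literals of three distinct atoms is on the hard side, and partial compliance with it is **NP**-complete. Nevertheless, the number of executions violating a given set of conditional obligations over literals has a fully polynomial randomised approximation scheme.

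## 1 Introduction

A process model that breaks a regulation in one execution out of a million is very different from one that almost always breaks it. The usual compliance checks give both the same verdict: partially, but not fully, compliant.

Compliance checking is hard in general [3]. Colombo Tosatto, Governatori and van Beest [1] showed that full compliance is polynomial for acyclic structured models and conditional obligations over literals. Their algorithm aggregates small summaries from the leaves of the process tree to its root. They observe that compliance comes in degrees, according to how many traces comply, and graded notions of compliance are also considered in [4].

In this paper, we determine for which fixed finite-state rules the number of compliant executions can be obtained by such an aggregation. We call them *Lie-star rules*. For every other finite-state rule, linear summaries need exponential size and the counting problem is #**P**-hard. Hence, unless **FP** = #**P**, bottom-up aggregation succeeds whenever any polynomial-time algorithm does. We also settle the one variant of partial compliance left open in [2], called **1L-** there.

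The closest earlier work is by Amarilli and Paperman [5]. They study whether *some* interleaving lies in a fixed regular language, and they obtain a dichotomy for counter-free automata in a version of the problem with additional closure properties. Without a rule, counting linear extensions is easy for series-parallel orders [6] and hard for general ones [7]. Counting the Mazurkiewicz traces of an input automaton [8] is a different problem.

There is also an algebraic analogue: the determinant over a fixed algebra is easy or hard according to whether the algebra is commutative modulo its radical [9, 10]. We find the corresponding boundary, triangularisability, for rules that ignore unannotated tasks. For general rules the tractable class is strictly larger.

Section 2 states the problem and Section 3 the dichotomy. Section 4 gives the aggregation procedure, Section 5 the argument for hardness, and Section 6 the results on conditional obligations. Section 7 concludes. The proofs are in the appendices.

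## 2 Measuring Regulatory Compliance

Let $K$ be the field of algebraic numbers and $A$ a finite alphabet. We write $K\langle A\rangle$ for the polynomials in the noncommuting letters of $A$, and $1$ for the empty word. For a series $F$ and a polynomial $f$, let $\langle F,f\rangle=\sum_w F_wf_w$. The shuffle product $u\parallel v$ of two words is the sum of their interleavings, with multiplicities, and is extended bilinearly.

### 2.1 Acyclic Structured Business Processes

We use the models of [1], with a letter attached to each task.

**Definition 1 (Process Blocks and Executions).** A task is a process block, and its only execution consists of itself. Blocks $B_1,\dots,B_n$ with disjoint sets of tasks can be composed in three ways:

- $\mathsf{SEQ}(B_1,\dots,B_n)$ concatenates one execution of each block, in order.
- $\mathsf{XOR}(B_1,\dots,B_n)$ performs an execution of one of the blocks.
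- $\mathsf{AND}(B_1,\dots,B_n)$ interleaves one execution of each block in any way.

The *execution polynomial* $[B]$ is the sum, over all executions of $B$, of the words that they spell.

Executions are sequences of tasks, so different executions may spell the same word. On execution polynomials, $\mathsf{SEQ}$, $\mathsf{XOR}$ and $\mathsf{AND}$ act as product, sum and shuffle.

### 2.2 Regulatory Framework

**Definition 2 (Rule).** A *rule* is a series $F$ with $\langle F,w\rangle=\lambda\,\mu(w)\,\nu$, where $\mu$ is a morphism from $K\langle A\rangle$ to a matrix algebra over $K$, $\lambda$ is a row and $\nu$ is a column. For a fixed rule, the problem $\#F$ is to compute $\langle F,[B]\rangle$ from a block $B$.

All values lie in a fixed number field. A regular language of compliant words gives a rule with values 0 and 1, and then $\#F$ counts compliant executions. Other weights can express, for instance, fines.

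**Definition 3 (Conditional Obligation, after [1, 2]).** Let the letters be *annotations*, that is, consistent sets of literals. A word $a_1\cdots a_n$ produces states $\sigma_0=\emptyset,\sigma_1,\dots,\sigma_n$, where $\sigma_i$ results from $\sigma_{i-1}$ by adding the literals of $a_i$ and removing their complements. Let the requirement $r$, trigger $t$ and deadline $d$ be literals.

- The *achievement* obligation $\mathcal O^a\langle r,t,d\rangle$ is violated if there are $i\le j$ such that $t\in a_i$, none of $\sigma_i,\dots,\sigma_j$ contains $r$, and either $d\in\sigma_j$ or $j=n$.
- The *maintenance* obligation $\mathcal O^m\langle r,t,d\rangle$ is violated if there are $i\le j$ such that $t\in a_i$, $r\notin\sigma_j$, and none of $\sigma_i,\dots,\sigma_{j-1}$ contains $d$.

A finite set of obligations involves finitely many atoms, so it defines a regular language. This remains true if the literals are replaced by formulae.

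## 3 Lie-Star Rules

The *Lie polynomials* form the smallest subspace $\mathcal L\subseteq K\langle A\rangle$ that contains the letters and is closed under $[p,q]=pq-qp$. They have no constant term, so $p^*=\sum_{n\ge0}p^n$ is a well-defined series.

**Definition 4 (Lie-Star Rule).** A rule is *Lie-star* if it is a finite linear combination of products in which every factor is a letter or the star of a Lie polynomial.

*Example 1.* Over $\{a,b,c\}$, the rule "every $a$ is eventually followed by a $b$" is Lie-star, since it equals $(a+b+c)^*-(a+b+c)^*ac^*$.

*Example 2.* Read a word over $\{a,b\}$ two letters at a time, stopping at the first pair $aa$ or $bb$, or when no pair remains. Require that an even number of pairs $ba$ has been read. This regular language is Lie-star:
$$F=\tfrac12(a+b)^*+\tfrac12(ab-ba)^*\bigl(1+a+b+(aa+bb)(a+b)^*\bigr).$$
Here $\langle F,(ab-ba)^n\rangle=2^{n-1}$ for $n\ge1$. Thus $\mu(ab-ba)$ is never nilpotent, and $F$ has no representation by triangular matrices.

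The next definition measures how much a summary of a block has to retain.

**Definition 5 (Aggregation Rank).** A polynomial $f$ is *invisible* to $F$ if $\langle F,x(g\parallel f)y\rangle=0$ for all words $x,g,y$. The *aggregation rank* $R_F(N)$ is the dimension of the space of polynomials of degree at most $N$, modulo the invisible ones.

Suppose that a table depends linearly on $[B]$, for blocks $B$ with at most $N$ tasks, and determines the count in every context. Then it has at least $R_F(N)$ entries.

**Theorem 1 (Dichotomy).** *Let $F$ be a fixed rule.*

1. *If $F$ is Lie-star, then $\#F$ is computable in polynomial time and $R_F(N)$ is polynomially bounded.*
2. *Otherwise $R_F(N)\ge2^{\Omega(N)}$, and $\#F$ is #**P**-hard under polynomial-time Turing reductions. Hardness holds for models of bounded nesting depth with a single $\mathsf{AND}$ block.*

*Which case applies is decidable from $(\lambda,\mu,\nu)$.*

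A letter $e$ is *neutral* if $\langle F,xey\rangle=\langle F,xy\rangle$ for all words $x,y$. The empty annotation is neutral for conditional obligations.

**Corollary 1.** *A rule with a neutral letter is Lie-star if and only if the matrices of a representation of minimal dimension are simultaneously triangularisable over $K$.*

Triangularisable finite monoids are characterised in [11]. Example 2 shows that the neutral letter cannot be dropped from the corollary.

## 4 Approach: *Probe Aggregation*

Fix Lie polynomials $p_1,\dots,p_s$ of degree at most $c$. For $\mathbf n\in\mathbb N^s$, write $p^{\mathbf n}=p_1^{n_1}\cdots p_s^{n_s}$ and $|\mathbf n|=\sum_j n_j$.

**Definition 6 (Probe and Table).** A *probe* is a polynomial $u\,p^{\mathbf n}v$, where $u,v$ are words of length at most $c$. The *table* of a polynomial $f$ of degree at most $N$ lists the values $\langle u\,p^{\mathbf n}v,f\rangle$ with $|\mathbf n|\le N$.

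The table has $O(N^s)$ entries, and all other probes vanish on $f$. Tables play the role of the classifications in [1]. They can be aggregated because a shuffle never splits a Lie polynomial between two branches, while a concatenation splits at most one. The words $u,v$ record the resulting fragments.

**Lemma 1 (Aggregation).** *The value of a probe on $fg$, and on $f\parallel g$, is a bilinear function of the values of the probes on $f$ and on $g$. For $|\mathbf n|\le N$, these functions are explicit and have polynomially many terms.*

**Proposition 1.** *If $F$ is Lie-star, then $\#F$ is computable in polynomial time and $R_F(N)$ is polynomially bounded.*

## 5 An Overview of the Hard Rules

Take a representation of $F$ of minimal dimension, and put $\mu$ in block triangular form with irreducible diagonal blocks. We call these blocks the *constituents* of $F$. By Burnside's theorem, each is a surjective morphism $\rho:K\langle A\rangle\to M_D(K)$. Put
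$$X_a=\rho(a),\qquad \Lambda=1-\sum_{a\in A}X_a\,a,\qquad\text{so that}\qquad \Lambda^{-1}=\sum_w\rho(w)\,w.$$

A task interleaved from another branch multiplies the matrices $X_a$ on the left by some matrix $Y$. Sometimes this perturbation is, to first order, only a change of basis. We first remove all such perturbations.

### 5.1 Normal Form

**Definition 7 (Removable Matrix).** A matrix is *removable* if it equals $Z-Z'$ for some matrices with $X_aZ=Z'X_a$ for all $a$.

**Proposition 2 (Normal Form).** *For every constituent one can compute $U,W\in GL_D(K\langle A\rangle)$, with constant term the identity, such that $X_aU=WX_a$ for all $a$ and*
$$W^{-1}\Lambda U=1-\sum_{i=1}^kY_i\,p_i.$$
*Here the $p_i$ are linearly independent Lie polynomials, and no nontrivial linear combination of the constant matrices $Y_i$ is removable.*

We call $k$ the *width* of the normal form. Each elimination step creates commutators of higher degree, and the main difficulty is to show that the steps come to an end.

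*Example 3.* With matrix units $e_{ij}$, the series $(ab-ba)^*$ is represented by $X_a=e_{01}-e_{20}$ and $X_b=e_{02}+e_{10}$. Both matrices are removable, through the pairs $(-e_{20},-e_{01})$ and $(e_{10},-e_{02})$. Eliminating them leaves $1-e_{00}(ab-ba)$.

### 5.2 Reading the Other Branches

If every constituent has width at most one, then $F$ is Lie-star. At larger width, one branch of an $\mathsf{AND}$ block can read, symbol by symbol, a message written by the others.

For a family $g_0,g_1,g_2$ and a word $w=w_1\cdots w_n$ over $\{0,1,2\}$, write $g_w=g_{w_1}\cdots g_{w_n}$.

**Lemma 2 (Reading Gadgets).** *Let $\rho$ have a normal form of width at least two. Then there are $\ell\ge1$ and, for $j=0,1,2$, a homogeneous Lie polynomial $q_j$ of degree $\ell$, a word $v_j$ of length $\ell$, and a polynomial $g_j$ without constant term, such that:*

1. *$\langle q_i,v_j\rangle$ is $1$ if $i=j$, and $0$ otherwise;*
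2. *$\rho(g_w\parallel f)=\langle q_w,f\rangle\,\mathrm{Id}$ for every $w$ and every homogeneous $f$ of degree $\ell|w|$.*

**Proposition 3.** *If a constituent of $F$ has a normal form of width at least two, then $\#F$ is #**P**-hard on models of bounded depth with one $\mathsf{AND}$ block, and $R_F(\ell n)\ge3^n$ for all $n$.*

## 6 Conditional Obligations

**Theorem 2.** *Fix one achievement or maintenance obligation whose three literals have distinct atoms. On acyclic structured models:*

1. *counting the compliant executions, and counting the violating ones, are #**P**-complete under Turing reductions;*
2. *deciding whether some execution complies is **NP**-complete, even without $\mathsf{XOR}$ blocks.*

Part 2 resolves the variant **1L-** of [2]. It also rules out any polynomial-time multiplicative approximation of the number of compliant executions, unless **P** = **NP**. Violations behave differently.

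**Theorem 3.** *Given an acyclic structured model, a set of conditional obligations over literals, and $0<\eta<1$, a randomised algorithm estimates the number of executions violating at least one obligation within a factor $1\pm\eta$, with probability at least $3/4$. Its running time is polynomial in the input size and $1/\eta$.*

## 7 Conclusion

On acyclic structured models, each fixed finite-state rule falls into one of two effectively distinguishable cases. Lie-star rules can be counted by aggregating tables of polynomial size. All other rules are #**P**-hard to count. The obligations of [1] are in general of the second kind, although their violations can be counted approximately.

The exponent of the polynomial algorithm depends on the rule, and the general hardness proof uses $\mathsf{XOR}$ blocks. The classification for models without choices remains open.

## A Probe Aggregation

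Let $\Delta$ be the algebra morphism with $\Delta a=a\otimes1+1\otimes a$ for every letter $a$. We use two standard identities [12]:
$$\langle h,f\parallel g\rangle=\langle\Delta h,f\otimes g\rangle,\qquad \Delta p=p\otimes1+1\otimes p\quad(p\in\mathcal L).\tag{1}$$

*Proof of Lemma 1.*

**AND.** By (1),
$$\langle u\,p^{\mathbf n}v,\ f\parallel g\rangle=\sum\ \prod_j\binom{n_j}{m_j}\,\langle u'p^{\mathbf m}v',f\rangle\,\langle u''p^{\mathbf n-\mathbf m}v'',g\rangle.$$
The sum runs over $\mathbf m\le\mathbf n$ and over the splittings of $u$ and $v$ into complementary subsequences $u',u''$ and $v',v''$. It has $O(N^s)$ terms.

**SEQ.** Write the probe as $h=h_1\cdots h_m$, where the factors are the letters of $u$, the copies of the $p_j$, and the letters of $v$. Classify each cut of a word by the factor that supplies the last letter before the cut. This gives
$$\langle h,fg\rangle=\langle1,f\rangle\langle h,g\rangle+\sum_{i}\ \sum_{x\ne1,\ y}\langle h_i,xy\rangle\,\langle h_1\cdots h_{i-1}x,f\rangle\,\langle y\,h_{i+1}\cdots h_m,g\rangle,$$
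where $x,y$ are words. There are $O(N)$ terms with $\langle h_i,xy\rangle\neq0$. In each of them, the polynomials paired with $f$ and $g$ are probes. ∎

*Proof of Proposition 1.*

1. By linearity it suffices to treat one product. Letters are Lie polynomials, so this product is a sum of polynomials $p^{\mathbf n}$, where $n_j=1$ for a letter factor and $n_j$ is arbitrary for a starred factor. Hence $\langle F,[B]\rangle$ is a sum of table entries.
2. Let $B$ have $N$ tasks, and make its tree binary. Compute the tables bottom-up, adding them at $\mathsf{XOR}$ nodes and using Lemma 1 elsewhere.
3. A sub-block has at most $(N+1)!$ executions, and the $p_j$ are fixed. After multiplication by the $N$-th power of a fixed integer, each entry is therefore an algebraic integer in a fixed number field, with all conjugates bounded by $2^{O(N\log N)}$. So the bit complexity is polynomial.
4. By Lemma 1, a polynomial whose table is zero is invisible. Hence $R_F(N)=O(N^s)$. ∎

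## B The Normal Form

For a pair of matrices $z=(Z,Z')$, put $\delta z=Z-Z'$. Say that $z$ *fixes* $Y$ if $YZ=Z'Y$. The pairs fixing every $X_a$ form a unital algebra $\mathcal E$ under componentwise operations, and $\delta\mathcal E$ is the space of removable matrices. We have
$$\delta(zz_1)=(\delta z)Z_1+Z'(\delta z_1).\tag{2}$$
If $z\in\mathcal E$ and $\delta z=0$, then $Z=Z'$ commutes with all of $M_D(K)$, so $z$ is scalar.

**Lemma 3 (Closure).** *There are a subspace $M\subseteq M_D(K)$ containing every $X_a$, and a space $\mathfrak n\subseteq\mathcal E$ of commuting nilpotent pairs, such that:*

- *every $z\in\mathfrak n$ fixes every $Y\in M$, and $Z'Y\in M$;*
- *the removable matrices in $M$ are exactly those of $\delta\mathfrak n$.*

*Proof.*

1. We construct commuting pairs $z_1,z_2,\ldots\in\mathcal E$. Let $\mathcal C_j$ be the unital algebra generated by the first $j$, and let $M_j$ be spanned by the matrices $Z'X_a$ with $z\in\mathcal C_j$. We maintain $\delta z_j\in M_{j-1}$.
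2. Any $z\in\mathcal E$ commuting with $\mathcal C_j$ fixes $M_j$. Indeed, for $(T,T')\in\mathcal C_j$ we have $T'X_aZ=T'Z'X_a=Z'T'X_a$.
3. Suppose that $z\in\mathcal E\setminus\mathcal C_j$ and $\delta z\in M_j$. We show by induction on $i\le j$ that $z$ commutes with $z_i$. By step 2 and induction, $z$ fixes $\delta z_i\in M_{i-1}$, and $z_i$ fixes $\delta z\in M_j$. By (2),
$$\delta(zz_i)=(\delta z)Z_i+Z'(\delta z_i)=Z_i'(\delta z)+(\delta z_i)Z=\delta(z_iz).$$
So $zz_i-z_iz$ is scalar. Its components have trace zero, so it vanishes. Set $z_{j+1}=z$.
4. As $\dim\mathcal C_j$ increases, the construction stops, say at $\mathcal C$ and $M$. Every removable matrix of $M$ then lies in $\delta\mathcal C$. Each $z\in\mathcal C$ fixes $M$ and satisfies $Z'M\subseteq M$. Hence (2) also gives $\delta\mathcal C\subseteq M$.
5. Let $z\in\mathcal C$ be idempotent. By (2), $\delta z=2Z'\delta z$. Multiplying by $Z'$ gives $Z'\delta z=0$, so $\delta z=0$ and $z$ is scalar. The finite-dimensional commutative algebra $\mathcal C$ is therefore local. Thus $\mathcal C=K\oplus\mathfrak n$, where $\mathfrak n$ is its nilradical, and $\delta\mathcal C=\delta\mathfrak n$. ∎

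The next lemma adapts the growth argument by which domains of subexponential growth are shown to be Ore domains.

**Lemma 4 (No Shrinking).** *Take finitely many matrices $V_c\in M_D(K)$ and $E_c\in M_m(K)$. Let $\Omega,\Omega'\subseteq K^D\otimes K^m$ be subspaces such that every $V_c\otimes1$, and also $1-\sum_cV_c\otimes E_c$, maps $\Omega$ into $\Omega'$. Then $\dim\Omega\le\dim\Omega'$.*

*Proof.*

1. Let $\mathfrak g$ be the Lie algebra of $m\times m$ matrices over $\tau K[\tau]$, and $\mathcal U$ its enveloping algebra, graded by degree in $\tau$. By the Poincaré–Birkhoff–Witt (PBW) theorem, $\mathcal U$ has Hilbert series $\prod_{i\ge1}(1-x^i)^{-m^2}$. This converges for $|x|<1$, so $u_n=\dim\mathcal U_{\le n}$ grows subexponentially.
2. Make $K^m\otimes\mathcal U$ a $\mathcal U$-module by setting $\xi\cdot(e\otimes y)=\xi(1)e\otimes y+e\otimes\xi y$ for $\xi\in\mathfrak g$. A PBW monomial $y$ sends $e\otimes1$ to $e\otimes y$ plus terms of smaller PBW length. Hence the module is free on the elements $e_i\otimes1$.
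3. On $K^D\otimes K^m\otimes\mathcal U$, consider
$$\Phi=1-\sum_cV_c\otimes(\text{action of }\tau E_c).$$
By step 2, $\Phi$ is conjugate to the direct sum of $m$ copies of $1-\sum_cV_c\otimes\tau E_c$, acting on $K^D\otimes\mathcal U$ by left multiplication. That operator preserves the lowest-degree component of each element. So $\Phi$ is injective.
4. By hypothesis, $\Phi$ maps $\Omega\otimes\mathcal U_{\le n}$ into $\Omega'\otimes\mathcal U_{\le n+1}$. Thus $u_n\dim\Omega\le u_{n+1}\dim\Omega'$ for all $n$. By step 1, this forces $\dim\Omega\le\dim\Omega'$. ∎

For a subspace $\mathfrak i\subseteq\mathfrak n$, let $\mathfrak i\cdot M$ be spanned by the matrices $Z'Y=YZ$ with $z\in\mathfrak i$ and $Y\in M$.

**Lemma 5 (No Cycles).** *If $\delta\mathfrak i\subseteq\mathfrak i\cdot M$, then $\mathfrak i=0$.*

*Proof.*

1. Suppose that $z_1,\dots,z_m$ is a basis of $\mathfrak i$, with $m\ge1$. Write $\delta z_i=\sum_jY_{ij}Z_j$ with $Y_{ij}\in M$. For a basis $(V_c)$ of $M$, define $E_c$ by $Y_{ij}=\sum_c(E_c)_{ij}V_c$.
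2. Define $\mathbf Z,\mathbf Z':K^D\to K^D\otimes K^m$ by $\mathbf Zv=\sum_iZ_iv\otimes e_i$ and $\mathbf Z'v=\sum_iZ_i'v\otimes e_i$. Then
$$\Bigl(1-\sum_cV_c\otimes E_c\Bigr)\mathbf Z=\mathbf Z',\qquad (Y\otimes1)\mathbf Z=\mathbf Z'Y\quad(Y\in M).$$
3. Lemma 4, applied to the two images, gives $\operatorname{rank}\mathbf Z\le\operatorname{rank}\mathbf Z'$. The first identity gives $\ker\mathbf Z\subseteq\ker\mathbf Z'$. So both kernels are the same space $S$.
4. The second identity now gives $X_aS\subseteq S$ for all $a$. Commuting nilpotent matrices have a common null vector, so $S\ne0$. Irreducibility gives $S=K^D$, and hence every $z_i$ is zero, a contradiction. ∎

*Proof of Proposition 2.* The elimination step below is in the spirit of Lazard elimination in free Lie algebras [12].

1. **One step.** Let $\Pi\in1+M\otimes\mathcal L$, $z\in\mathfrak n$ and $l\in\mathcal L$. Put $U=\exp(Zl)$ and $W=\exp(Z'l)$. By nilpotence, these matrices and their inverses are polynomial. They satisfy $X_aU=WX_a$.

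   Since $z$ fixes $\delta z$, the derivative of $e^{-\tau Z'}e^{\tau Z}$ is the constant $\delta z$. Therefore $W^{-1}U=1+(\delta z)l$. For $Y\in M$ and $l'\in\mathcal L$, the binomial theorem gives
$$W^{-1}(Yl')U=\sum_{n\ge0}\frac{Z'^{\,n}Y}{n!}\,[\cdots[[l',l],l],\dots,l],$$
with $n$ brackets in the $n$-th term. Consequently,
$$W^{-1}\Pi U\in\Pi+(\delta z)l+(Z'M)\otimes\mathcal L.\tag{3}$$

2. **A filtration.** Define
$$M^{(0)}=M,\qquad \mathfrak i_j=\{z\in\mathfrak n:\delta z\in M^{(j)}\},\qquad M^{(j+1)}=\mathfrak i_j\cdot M.$$
By induction the spaces $M^{(j)}$ decrease. When $M^{(J+1)}=M^{(J)}$, Lemma 5 gives $\mathfrak i_J=0$, and so $M^{(J)}=0$. By Lemma 3, the removable part of $M^{(j)}$ is $\delta\mathfrak i_j$.

3. **A complement.** For $j=J-1,\dots,0$, extend the chosen complement of $\delta\mathfrak i_{j+1}$ in $M^{(j+1)}$ to a complement of $\delta\mathfrak i_j$ in $M^{(j)}$. This is possible because the former contains no nonzero removable matrix. The final space $C$ contains none either, and $M^{(j)}\subseteq C+\delta\mathfrak i_j$ for all $j$.

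4. **Elimination.** Start from $\Pi=\Lambda$. Suppose that $\Pi\in1+(C+M^{(j)})\otimes\mathcal L$, as is the case for $j=0$. By step 3, we can write
$$\Pi\in1-\sum_i(\delta z_i)l_i+C\otimes\mathcal L,\qquad z_i\in\mathfrak i_j.$$
Apply step 1 with each $(z_i,l_i)$ in turn. By (3), the displayed sum is cancelled and all other new terms lie in $M^{(j+1)}\otimes\mathcal L$. After $J$ rounds, $\Pi\in1+C\otimes\mathcal L$.

5. Let $U$ and $W$ be the products of the matrices used, and write $1-\Pi=\sum_{i=1}^kY_ip_i$ with $Y_i\in C$ and $k$ minimal. Both families are then linearly independent, as required. Every step is effective linear algebra; in particular, $\mathfrak n$ consists of the pairs in $\mathcal C$ with $\operatorname{tr}Z=0$. ∎

## C Hardness

*Proof of Lemma 2.*

1. **Shuffles.** Let $\theta$ be the morphism from $K\langle A\rangle$ to matrices of series given by $\theta(a)=\Lambda^{-1}X_a$. An interleaving with a word $a_1\cdots a_n$ inserts arbitrary words before, between and after its letters. Hence, for every polynomial $g$,
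$$\sum_v\rho(g\parallel v)\,v=\theta(g)\Lambda^{-1}.\tag{4}$$
Take new noncommuting variables $x_1,\dots,x_k$, and define a morphism $\psi$ by $\psi(a)=(1-\sum_iY_ix_i)^{-1}X_a$. The normal form gives $W^{-1}X_a=X_aU^{-1}$, and therefore
$$\theta(g)=U\,\psi(g)\big|_{x_i=p_i}\,U^{-1}.\tag{5}$$

2. **Linear parts.** The constant term of $\psi(g)$ is $\rho(g)$. The linear parts of the $\psi(g)$ with $\rho(g)=0$ form a subspace of $M_D(K)\otimes K^k$. As $\rho$ is surjective, this subspace is closed under left and right multiplication by matrices. So it equals $M_D(K)\otimes T$ for some $T\subseteq K^k$.

   Suppose that a nonzero vector $(c_i)$ annihilates $T$. Let $\partial g$ be the combination, with coefficients $c_i$, of the coefficients of the $x_i$ in $\psi(g)$. Then $\partial(gh)=(\partial g)\rho(h)+\rho(g)\partial h$, and $\partial$ vanishes on $\ker\rho$. So $\partial$ induces a derivation of $M_D(K)$. Every such derivation is inner, say $X\mapsto ZX-XZ$.

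   With $Y=\sum_ic_iY_i$, this gives $YX_a=ZX_a-X_aZ$, that is, $X_aZ=(Z-Y)X_a$. Then $Y$ is removable, contrary to the normal form. Hence $T=K^k$.

3. **Approximation.** By step 2 and taking products, every matrix times a word in the $x_i$ is the lowest part of some $\psi(g)$. Correcting one degree at a time, we can make $\psi(g)$ agree with any prescribed polynomial matrix up to any prescribed degree.

4. **Two free elements.** Order words by length and then lexicographically. After subtracting a multiple of $p_1$ from $p_2$ and adjusting $Y_1$, we may assume that the least words of $p_1$ and $p_2$ differ. Let $q,q'$ be their lowest homogeneous parts, which are Lie polynomials.

   The least word of a nonzero homogeneous Lie polynomial is a Lyndon word, and hence is not a proper power. Two words that are not powers of a common word generate a free monoid. Both facts are in [13]. Since least words multiply, distinct monomials in $q,q'$ have distinct least words. So the substitution $x_1\mapsto q$, $x_2\mapsto q'$ is injective.

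5. **Three symbols.** The Lie polynomials of degree three in each of $x_1,x_2$ form a space of dimension three, indexed by the Lyndon words $111222$, $112122$ and $112212$. Its image is a three-dimensional space of homogeneous Lie polynomials of degree $\ell=3(\deg q+\deg q')$. Gaussian elimination yields a basis $q_0,q_1,q_2$ and pivot words $v_0,v_1,v_2$ satisfying claim 1. Write $q_j=h_j(q,q')$, with $h_j$ in the original space.

6. **Gadgets.** By step 3, choose $g_j$ such that $\psi(g_j)$ agrees with $h_j\,\mathrm{Id}$ up to degree $\ell$. By (5),
$$\theta(g_j)=q_j\,\mathrm{Id}+\text{terms of higher degree}.$$
As $k\ge2$, we have $D\ge2$. So the polynomials without constant term map onto a nonzero ideal of $M_D(K)$, and one of them maps to $\mathrm{Id}$. Multiplying $g_j$ by it removes the constant term and preserves the last display.

   Finally, $\theta(g_w)\Lambda^{-1}$ is $q_w\,\mathrm{Id}$ plus terms of degree above $\ell|w|$. Claim 2 follows from (4). ∎

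*Proof of Proposition 3.*

1. In a minimal representation, the rows $\lambda\mu(x)$ span all rows and the columns $\mu(y)\nu$ span all columns [14]. So each entry of $\rho(f)$ is a fixed linear combination of values $\langle F,xfy\rangle$. Placing $B$ between fixed sequences of tasks, we can thus compute $\rho([B])$ with a constant number of calls to $\#F$.

2. By homogeneity, $\langle q_w,v_u\rangle$ is 1 if $w=u$, and 0 otherwise. Suppose that $f=\sum_{|u|=n}c_uv_u$ is invisible. By step 1 and Lemma 2, $c_w\,\mathrm{Id}=\rho(g_w\parallel f)=0$ for every $w$ of length $n$. Hence $R_F(\ell n)\ge3^n$.

3. By (1), $\Delta$ distributes the factors $q_j$ of $q_w$ exactly as it distributes the letters of $w$. Therefore
$$\langle q_w,\ v_{u_1}\parallel\cdots\parallel v_{u_n}\rangle=\langle w,\ u_1\parallel\cdots\parallel u_n\rangle.\tag{6}$$

4. We reduce from the permanent of an $n\times n$ matrix $H$ with entries 0 and 1, which is #**P**-hard [15]. We may assume that no row is zero. Put $m_j=0\,1^j\,2^{n-j}$ and $w=m_1\cdots m_n$.

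   Consider an interleaving of $m_{j_1},\dots,m_{j_n}$ that spells $w$. The first symbol 0 starts one of these words. The next $n$ symbols differ from 0, so they come from the same word and exhaust it. The argument then repeats. Thus $\langle w,m_{j_1}\parallel\cdots\parallel m_{j_n}\rangle$ is 1 if $(j_1,\dots,j_n)$ is a permutation, and 0 otherwise.

5. Let $B_i$ be the $\mathsf{XOR}$ of task sequences spelling $v_{m_j}$, over all $j$ with $H_{ij}=1$. By Lemma 2, (6) and step 4,
$$\rho\bigl(g_w\parallel[B_1]\parallel\cdots\parallel[B_n]\bigr)=\operatorname{per}(H)\,\mathrm{Id}.\tag{7}$$

6. It remains to realise $g_w$, whose coefficients need not be natural numbers. Replace the nonzero coefficients of $g_0,g_1,g_2$ by variables $\tau_1,\dots,\tau_s$, where $s$ is a constant. The left side of (7) becomes a polynomial of degree at most $|w|$ in these variables.

   For positive integer values, each $g_j$ is the execution polynomial of an $\mathsf{XOR}$ of task sequences, with the appropriate number of copies of each. A $\mathsf{SEQ}$ of these blocks gives a block $B_0$ for $g_w$. Evaluate $\rho([\mathsf{AND}(B_0,\dots,B_n)])$ at all points of $\{1,\dots,|w|+1\}^s$, interpolate, and substitute the true coefficients. This takes polynomial time in a fixed number field. Every query has one $\mathsf{AND}$ block and depth at most five. ∎

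## D The Dichotomy

*Proof of Theorem 1.* Choose any normal form for each constituent.

1. Suppose that all widths are at most one. For each constituent, $\Lambda^{-1}=U(1-Yp)^{-1}W^{-1}$, possibly with $p=0$. Triangularising $Y$ shows that the entries of $(1-Yp)^{-1}$ are polynomials in $p$ and the series $(\kappa p)^*$, where $\kappa$ ranges over the eigenvalues of $Y$. So $\Lambda^{-1}$ has Lie-star entries.

   The matrix $1-\sum_a\mu(a)a$ is block triangular. Each block of its inverse is a finite sum of products of these matrices $\Lambda^{-1}$ and of polynomial blocks. Hence $F=\lambda(1-\sum_a\mu(a)a)^{-1}\nu$ is Lie-star, and Proposition 1 applies.
2. Suppose that some width is at least two. Proposition 3 gives hardness and exponential aggregation rank. By Proposition 1, $F$ is not Lie-star.
3. A minimal representation is computable [14]. So are its constituents, since an invariant subspace of a given dimension can be found by solving polynomial equations over $K$. Proposition 2 then gives the widths. ∎

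*Proof of Corollary 1.* By minimality, a neutral letter $e$ satisfies $\mu(e)=\mathrm{Id}$. In each constituent, $X_eZ=Z'X_e$ forces $Z=Z'$, so only the zero matrix is removable. Hence $\Lambda$ is already a normal form, and its width is the dimension of the span of the $X_a$. This is at most one exactly when all $X_a$ are scalar, that is, when $D=1$. By the preceding proof, $F$ is Lie-star exactly when all its constituents have dimension one. ∎

## E Conditional Obligations

*Proof of Theorem 2.* Membership in #**P** and in **NP** is immediate.

**Counting.** Take the following annotations.

| | $\alpha$ | $\beta$ | $\gamma$ |
|---|---|---|---|
| Achievement | $\{t,\neg r,\neg d\}$ | $\{r\}$ | $\{d,\neg r\}$ |
| Maintenance | $\{t,r,\neg d\}$ | $\{d\}$ | $\{\neg r\}$ |

Put $u=\alpha\beta\gamma$ and $v=\alpha\gamma\beta$. Every power of $u$ complies, and every word with a factor $v$ violates the obligation. So the compliance rule satisfies $\langle F,(u-v)^n\rangle=1$ for all $n$.

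If $\mu$ were triangular, $\mu(u)-\mu(v)$ would have zero diagonal and be nilpotent. By Corollary 1 and Theorem 1, counting compliant executions is therefore #**P**-hard. The total number of executions is computable by Proposition 1, so counting violating executions is hard too.

**Deciding.** Given binary words $w,u_1,\dots,u_m$ with $|w|=\sum_i|u_i|$, it is **NP**-hard to decide whether $w$ is an interleaving of the $u_i$ [16]. We use a controlling branch, as in the filter sequences of [5]. Form an $\mathsf{AND}$ of one sequence for $w$ and one for each $u_i$, translating symbols as follows. The sign $\bullet$ marks a gap and is not a task.

| | Symbol | In $w$ | In $u_i$ |
|---|---|---|---|
| Achievement | 0 | $\{t,\neg r,\neg d\}\bullet\{d,\neg r\}$ | $\{r\}$ |
| | 1 | $\{d\}\bullet\{t,\neg r\}\,\{r\}$ | $\{\neg d\}$ |
| Maintenance | 0 | $\{t,r,\neg d\}\bullet\{\neg r\}$ | $\{d\}$ |
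| | 1 | $\{\neg r\}\bullet\{t,d\}$ | $\{r\}$ |

By Definition 3, a violation occurs unless each gap receives a task with the annotation in the last column of its row. The branches $u_i$ have exactly $|w|$ tasks in total. So a compliant execution puts exactly one matching task in each gap, and thereby interleaves the $u_i$ into $w$.

Conversely, filling the gaps according to such an interleaving fulfils every trigger within its own group of tasks. ∎

*Proof of Theorem 3.* Let the model have $N$ tasks, and let there be $m$ obligations.

1. A literal $l$ is absent from all of $\sigma_i,\dots,\sigma_j$ exactly when there is $h\le i$, with $h=0$ or $\neg l\in a_h$, such that none of $a_{h+1},\dots,a_j$ contains $l$. It is present in $\sigma_j$ exactly when some $a_h$ with $h\le j$ contains $l$ and none of $a_{h+1},\dots,a_j$ contains $\neg l$.
2. A violation is therefore witnessed by at most four positions, together with restrictions on the tasks around them, much as in the failure $\Delta$-constraints of [1]. Split into cases according to the order of these positions, their coincidences and the boundary cases. The violating executions are then those matching one of $O(m)$ patterns
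$$S_0^*\,T_1\,S_1^*\cdots T_s\,S_s^*,\qquad s\le4,$$
where the $S_i$ and $T_i$ are sets of tasks.
3. Let $\omega(\epsilon)$ count the ways to match the execution $\epsilon$ to one of the patterns. It is zero on compliant executions. On violating executions it lies between 1 and some $Q=O(mN^4)$.
4. Regard each task as its own letter, and each set as the sum of its tasks. Each pattern is then a product of at most nine linear forms and stars of linear forms. The recurrences of Lemma 1 need no words $u,v$ here, because a factor of degree one is never cut. Thus $P=\sum_\epsilon\omega(\epsilon)$ is computable in polynomial time. If $P=0$, return 0.
5. Each table entry counts matched executions with prescribed segment lengths, and each recurrence partitions these objects. In particular, the binomial coefficients count the interleavings within each segment. Choose a root entry, and then terms top-down, in proportion to their values, and choose those interleavings uniformly. This samples $\epsilon$ with probability $\omega(\epsilon)/P$.
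6. As in [17], the mean of $P/\omega(\epsilon)$ is the number of violating executions. This variable lies in $[P/Q,P]$, so its variance is at most $Q$ times its squared mean. By Chebyshev's inequality, the average of $O(Q/\eta^2)$ samples suffices. The random choices can be made with fair bits by rejection sampling, truncated at a negligible cost in failure probability. ∎
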